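\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Number of Optimal Dividend Barriers for Risk Models with Multiply Monotone Claim Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal dividend problem, without a penalty at ruin, for a compound Poisson risk process with a surplus-dependent premium and a $k$-monotone claim density. The cases $k=1$ and $k=2$ are the decreasing and the convex densities, for which Marciniak and Palmowski stated criteria for optimality of a single barrier. We show that both criteria fail, and we determine what hypotheses of this kind do guarantee. Let $\lambda$ be the claim intensity and $q$ the discount rate, let $0\le\eps<q$, and put $\Lambda=1+\lambda/(q-\eps)$. Finitely many bands are optimal for all linear premiums of slope $\eps$ and all $k$-monotone densities if and only if $\Lambda\le\binom{k}{\lfloor k/2\rfloor}$. One barrier is optimal for all of them if and only if $\Lambda\le k$. If $\eps>0$ and all concave premiums of slope at most $\eps$ are allowed, then both thresholds equal $k$.
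\end{abstract}

\noindent\textbf{Keywords} optimal dividends $\star$ band strategy $\star$ surplus-dependent premium $\star$ $k$-monotone density $\star$ Laguerre polynomials

\noindent\textbf{Mathematics Subject Classification} 93E20, 91G05, 26A48

\section{Introduction}

De Finetti's problem \cite{dF} asks for the strategy that maximizes the expected discounted dividends of an insurance company up to ruin. In the Cram\'er--Lundberg model the answer is a band strategy; see Gerber \cite{Gerber}, Azcue and Muler \cite{AM} and Schmidli \cite{Schmidli}. Albrecher and Thonhauser \cite{AT} prove the same when the surplus earns interest. These results do not say how many bands are needed. Azcue and Muler \cite{AM} give an example with two, and Albrecher and Garcia Flores \cite{AG} compute one with four. Modes of the claim density have been suggested as one reason why several bands appear \cite[Sec.~8.3]{AAM}.

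For constant premiums, one barrier is known to suffice under shape conditions on the claims. Loeffen \cite{Loeffen} assumes a completely monotone density, Kyprianou et al.\ \cite{KRS} a log-convex density, and Loeffen and Renaud \cite{LR} a log-convex tail. Miao \cite{Miao} shows that, among laws with a continuous nondecreasing hazard rate, only the exponential law gives a barrier for all parameters.

Marciniak and Palmowski \cite{MP} treat surplus-dependent premiums and state two criteria of a different kind. The first requires a convex density and a concave premium. The second requires a decreasing density and a premium of slope at most $q+\lambda$, where $q$ is the discount rate and $\lambda$ the claim intensity. (These are Theorems 4.5 and 4.6 of \cite{MP}; we always refer to the arXiv version.) Decreasing and convex densities are the first two classes in the scale of $k$-monotone densities, and the intersection of all these classes is Loeffen's.

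In this paper, we find out how much $k$-monotonicity guarantees, for every $k$. We work without a penalty at ruin. For a linear premium $c+\eps x$ with $0\le\eps<q$, the answer depends only on
\[
\Lambda:=1+\frac{\lambda}{q-\eps}.
\]
One barrier always suffices exactly when $\Lambda\le k$. Our main result is that finitely many barriers always suffice exactly when
\[
\Lambda\le\binom{k}{\lfloor k/2\rfloor}.
\]
If this inequality is strict, their number is bounded in terms of $k$ and $\Lambda$ alone. If it fails, there is a smooth $k$-monotone density, with a positive safety loading, for which no finite band strategy is optimal.

In particular, the two criteria of \cite{MP} are incorrect, and they remain incorrect if ``one barrier'' is replaced by ``finitely many''. With a constant premium this happens for some decreasing density whatever $\lambda$ and $q$ are, and for some convex density as soon as $\lambda>q$. The general criteria in \cite[Thms.~4.3, 4.4]{MP} are not affected.

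The sufficiency of $\Lambda\le k$ is a short adaptation of the log-convexity idea of \cite{LR}, included to complete the picture. The main work concerns the range in which log-convexity is lost. We show that $n+1$ nearby barriers force an average of translates of $q-\eps+\lambda\overline F$, where $\overline F$ is the claim tail, to resemble an exponential function up to order $2n$. A Laguerre polynomial shows that this requires $\Lambda$ to be at least about $\binom kn$, and Gaussian quadrature provides the matching examples.

Section \ref{sec:model} describes the model and Section \ref{sec:pre} collects facts about the value function. The results are stated in Section \ref{sec:main}, illustrated in Section \ref{sec:ex} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} lists what remains open.

\section{The Model}\label{sec:model}

Fix $\lambda>0$, $q>0$ and $\eps\in[0,q[$, and write
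\[
\kappa:=\lambda+q,\qquad \theta:=q-\eps,\qquad\text{so that}\qquad \Lambda\theta=\theta+\lambda\le\kappa .
\]
The regulated surplus satisfies
\[
X_t=x+\int_0^tp(X_s)\,ds-\sum_{i=1}^{N(t)}C_i-L_t .
\]
Here $N$ is a Poisson process with intensity $\lambda$. The claims $C_i$ are i.i.d., independent of $N$, with density $f$, tail $\overline F$ and finite mean. Throughout, the premium rate $p:[0,\infty[\,\to\,]0,\infty[$ is continuous and concave with $p'\le\eps$, and $c:=p(0)$. Thus $p$ is nondecreasing and $c\le p(x)\le c+\eps x$. We call the premium \emph{linear} if $p(x)=c+\eps x$.

The cumulative dividend process $L$ is adapted, nondecreasing and right-continuous, with $L_{0-}=0$. Payments may bring the surplus to $0$ but not below it, and they stop at the ruin time $T:=\inf\{t:X_t<0\}$. The value function is
\[
v(x):=\sup_L\E_x\int_{[0,T[}e^{-qt}\,dL_t ,\qquad x\ge0 .
\]
A strategy is \emph{optimal} if it attains $v(x)$ for all $x\ge0$.

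A \emph{finite band strategy} is given by levels $0\le b_0\le a_1<b_1\le\dots\le a_j<b_j$, with $a_{j+1}:=\infty$. It waits on $[0,b_0[$ and on each $]a_i,b_i[$, and it pays out the incoming premium at each \emph{barrier} $b_i$. From a point of $]b_i,a_{i+1}]$ it pays a lump sum down to $b_i$. We denote by $N^*$ the least number of barriers of an optimal finite band strategy, with $N^*=\infty$ if there is none.

For an integer $k\ge1$, consider functions of the form
\begin{equation}\label{rep}
H(x)=H(\infty)+\int_{]0,\infty[}\frac{(t-x)_+^k}{k!}\,\nu(dt),\qquad \nu\ge0 .
\end{equation}
The density $f$ is \emph{$k$-monotone} if $\overline F$ has this form. For $k=1$ this means that $f$ is nonincreasing. For $k\ge2$ it means that $(-1)^jf^{(j)}$ is nonnegative, nonincreasing and convex for $0\le j\le k-2$; see Williamson \cite{Will}. For $H$ as in \eqref{rep} we write $H_0:=H$ and
\[
H_j(x):=(-1)^jH^{(j)}(x)=\int_{]x,\infty[}\frac{(t-x)^{k-j}}{(k-j)!}\,\nu(dt),\qquad 1\le j\le k,
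\]
with the right derivative for $j=k$. These functions are nonnegative and nonincreasing.

Since $\eps<q$, our premiums satisfy the speed condition of \cite{MP}. All our examples also satisfy $c>\lambda\E C_1$, so they meet the standing assumptions of that paper.

\section{Preliminaries}\label{sec:pre}

We extend $v$ and $f$ by zero to the negative half-line and write $*$ for convolution. Put
\[
h(x):=(q+\lambda\overline F(x))\mathbb I_{\{x\ge0\}},\qquad K(x):=\theta+\lambda\overline F(x)\quad(x\ge0).
\]
Then $q\le h\le\kappa$ on $[0,\infty[$, $K(0)=\Lambda\theta$ and $K(\infty)=\theta$. Let $\cA$ be the generator of the unregulated process. If $m$ is locally Lipschitz on $[0,\infty[$ and zero elsewhere, then
\[
(\cA-q)m=pm'-\kappa m+\lambda f*m=pm'-m(0)h-h*m' .
\]
The scale function $W$ is the $C^1$ solution of $(\cA-q)W=0$ with $W(0)=1$. Define
\[
z:=v'-1,\qquad Y:=\kappa v-\lambda f*v-p,\qquad \cB:=\{x\ge0:Y(x)=0\},
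\]
so that $(\cA-q)v=pz-Y$. The next lemma is a version of the band description in \cite{AM,AT}. We prove it in Section \ref{sec:proofs} in order to cover concave premiums.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] The function $v$ is locally Lipschitz, $v(0)\ge c/\kappa$, $Y$ is continuous and nonnegative, and $0\le pz\le Y$ a.e.
\item[(b)] The set $\cB$ is a nonempty closed subset of $[0,(\Lambda-1)c/\kappa]$. If $b:=\min\cB>0$, then $v=W/W'(b)$ on $[0,b]$.
\item[(c)] We have $N^*\le\#\cB$. The barriers of any optimal finite band strategy lie in $\cB$, with $pz=Y$ on its waiting intervals and $z=0$ on its lump sum intervals.
\end{itemize}
\end{lemma}

In the examples we take $c=\kappa$, so that the barrier at zero has value $1+x$. We then put
\begin{equation}\label{D}
D(x):=-(\cA-q)(1+x)=\int_0^x(K+K')(y)\,dy+\kappa+\eps x-p(x),\qquad u:=W'-1 .
\end{equation}
The function $u$ solves $pu=D+h*u$. We use two facts about this equation.
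\begin{itemize}
\item[(V1)] If $\varphi$ is bounded and $p\varphi\le D+h*\varphi$ on $[0,x_1]$, then $u\ge\varphi$ there. This is Gronwall's lemma applied to $(\varphi-u)_+$. In particular, $u\ge D/p$ on $[0,x_1]$ if $D\ge0$ there.
\item[(V2)] If $u>0$ on $]0,x_1]$ and $D>-q\int_0^{x_1}u$ on $[x_1,\infty[$, then $u>0$ on $]0,\infty[$. Indeed, $D+h*u$ would be positive at the first positive zero of $u$.
\end{itemize}

\begin{lemma}\label{zero}
Let $c=\kappa$ and $u>0$ on $]0,\infty[$. Then $v(0)=1$ and $Y=D+h*z$. If $N^*<\infty$, then $z=0$ near $0$ and every optimal finite band strategy has a barrier at $0$.
\end{lemma}

\section{Main Results}\label{sec:main}

Write $M_k:=\binom{k}{\lfloor k/2\rfloor}$. The parameters $\lambda$, $q$ and $\eps$ are arbitrary but fixed, as in Section \ref{sec:model}.

\begin{theorem}[Finitely many barriers]\label{main}
Let $k\ge1$ and let the premium be linear.
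\begin{itemize}
\item[(a)] If $\Lambda\le M_k$, then $N^*<\infty$ for every $c>0$ and every $k$-monotone density. If $\Lambda<M_k$, then
\[
N^*\le \frac{A_k}{M_k-\Lambda},
\]
where $A_k$ depends only on $k$.
\item[(b)] If $\Lambda>M_k$, then there are a $k$-monotone density $f\in C^\infty[0,\infty[$ and $c>\lambda\E C_1$ with $N^*=\infty$.
\end{itemize}
\end{theorem}

Part (a) rests on a spacing inequality, which gives a meaning to the other binomial coefficients as well.

\begin{theorem}[Spacing of barriers]\label{spacing}
Let $1\le n\le k/2$ and let the premium be linear.
\begin{itemize}
\item[(a)] There is $\eta_k>0$, depending only on $k$, such that for every $k$-monotone density and all points $b_0<\dots<b_n$ of $\cB$,
\[
b_n-b_0\ \ge\ \eta_k\,\frac c\kappa\Big(1-\Lambda\Big/\binom kn\Big).
\]
\item[(b)] If $\Lambda>\binom kn$, then for every $\eta>0$ there are a $k$-monotone density and $c>\lambda\E C_1$ such that $N^*\ge n+1$ and $\cB\subset[0,\eta c/\kappa]$.
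\end{itemize}
\end{theorem}

When the premium may bend, the intermediate range disappears.

\begin{theorem}[Concave premiums]\label{concave}
Let $k\ge1$.
\begin{itemize}
\item[(a)] If $\Lambda\le k$, then $N^*=1$ for every $k$-monotone density and every concave premium with $p'\le\eps$.
\item[(b)] If $\Lambda>k$ and $\eps>0$, then $N^*=\infty$ for some $k$-monotone density and some concave premium with $p'\le\eps$ and $c>\lambda\E C_1$.
\end{itemize}
\end{theorem}

By Theorem \ref{spacing}(b) with $n=1$, the condition in Theorem \ref{concave}(a) is also sharp for linear premiums, including constant ones.

\section{Examples}\label{sec:ex}

\subsection{The Two Thresholds}

For linear premiums the thresholds are as follows.
\begin{center}
\begin{tabular}{l|cccccccc}
\hline
$k$&1&2&3&4&5&6&8&10\\ \hline
always $N^*=1$ iff $\lambda/(q-\eps)\le$&0&1&2&3&4&5&7&9\\
always $N^*<\infty$ iff $\lambda/(q-\eps)\le$&0&1&2&5&9&19&69&251\\ \hline
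\end{tabular}
\end{center}
For $k=2$ and $k=3$ the worst case passes directly from one barrier to infinitely many. For convex densities and no penalty, a barrier is optimal if the concave premium also satisfies $p'\le q-\lambda$.

Completely monotone densities are $k$-monotone for all $k$, so Theorem \ref{concave}(a) applies to them for every $\lambda$. This covers the numerical examples with a linear premium in \cite{MP}.

\subsection{A Triangular Density}

The following counterexample to \cite[Thms.~4.5, 4.6]{MP} can be checked by hand. Take
\[
f(x)=(1-x/2)_+,\qquad\lambda=4,\qquad q=0.74,\qquad\eps=0,\qquad p\equiv4.74 .
\]
Then $K(x)=0.74+(2-x)_+^2$, so
\[
D(x)=x\Big(\tfrac13(x-1.5)^2-0.01\Big)\qquad\text{for }0\le x\le2,
\]
and $D$ increases on $[2,\infty[$. Hence $D>0$ on $]0,1]$, $\int_0^1D=0.12$, and $D>-0.017$ everywhere.

By (V1), $q\int_0^1u\ge0.74\cdot0.12/4.74>0.018$. By (V2), $W'(a)>1$ for all $a>0$. From $x=0$, a barrier at $a>0$ therefore earns $1/W'(a)<1$, which is less than the barrier at zero earns. The barrier at zero is not optimal either, because it would give $Y(1.5)=D(1.5)=-0.015<0$.

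The proof of \cite[Thm.~4.5]{MP} uses $f(0)=0$, which no convex density satisfies. In the proof of \cite[Thm.~4.6]{MP}, the term containing $f(0)$ is missing from the derivative of the convolution.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{basic} and \ref{zero}}

Call $m$ a \emph{supersolution} if it is nonnegative and locally Lipschitz on $[0,\infty[$, with $m'\ge1$ and $(\cA-q)m\le0$ a.e. Every supersolution dominates $v$. To see this, put $m_\delta(x):=\delta^{-1}\int_x^{x+\delta}m$ for $x\ge0$. This is a $C^1$ function with $m_\delta'\ge1$. Since $m'$ is bounded above by the continuous function $(\kappa m-\lambda f*m)/p$, we have $(\cA-q)m_\delta\le o(1)$ locally uniformly as $\delta\downarrow0$. The surplus has a deterministic upper bound on $[0,t]$, so Dynkin's formula gives
\[
\E_x\int_{[0,t\wedge T[}e^{-qs}\,dL_s\le m_\delta(x)+o(1).
\]
Now let $\delta\downarrow0$ and then $t\to\infty$.

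\begin{proof}[Proof of Lemma \ref{basic}]
The function $x+c/q$ is a supersolution, and the barrier at zero has value $x+c/\kappa$. Hence
\begin{equation}\label{bounds}
x+c/\kappa\le v(x)\le x+c/q .
\end{equation}
Let $r'=p(r)$ with $r_0=x$. Dynamic programming (see \cite{AM} and \cite[Lem.~6.1]{MP}) gives, for $y,t\ge0$,
\[
v(x+y)\ge v(x)+y,\qquad v(x)\ge e^{-\kappa t}v(r_t)+\lambda\int_0^te^{-\kappa s}(f*v)(r_s)\,ds .
\]
So $v$ is locally Lipschitz and $p\le pv'\le\kappa v-\lambda f*v$ a.e. This proves (a). Moreover,
\[
Y(x)\ge qv(x)-p(x)\ge\theta x-\lambda c/\kappa,
\]
which gives the inclusion in (b).

We next describe $v$ off $\cB$. Take a short interval $[\alpha,\alpha']$ around a point where $Y>0$. On it let $U$ solve $pU'=\kappa U-\lambda f*v$ with $U(\alpha')=v(\alpha')$. Since $p(v-U)'\le\kappa(v-U)$, we have $U\le v$. If the interval is short enough, then $p(U'-1)=Y-\kappa(v-U)>0$. Put
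\[
m(x):=\max\{U(x),\,v(\alpha)+x-\alpha\}\ \text{ on }[\alpha,\alpha'],\qquad m:=v\ \text{ elsewhere}.
\]
Then $m$ is continuous, $m\le v$, $m'\ge1$ and $(\cA-q)m\le pm'-\kappa m+\lambda f*v$. The last expression is nonpositive outside the interval and zero where $m=U$. On the linear piece it equals $\kappa(v-m)-Y$, which is negative for a short interval. So $m$ is a supersolution, and $m=v$.

It follows that every component of $\{Y>0\}$ consists of a lower part where $z=0$ and an upper part where $pz=Y$. Either part may be empty. If $Y(0)>0$, the same argument with $\alpha=0$ and $m:=U$ on $[0,\alpha']$ shows that the first component has no lower part. The unbounded component has no upper part, since there $v'\ge qv/p\ge qx/(c+\eps x)$, which contradicts \eqref{bounds}. Thus $\cB\ne\emptyset$. If $b=\min\cB>0$, then $(\cA-q)v=0$ on $[0,b[$ and $v'(b-)=1$. This completes (b).

Suppose that $\cB$ is finite. Wait on the upper parts and pay lump sums on the lower parts. Use the points of $\cB$ as barriers, omitting the right endpoint of any component that has no upper part. Under this finite band strategy, $e^{-q(t\wedge T)}v(X_{t\wedge T})$ plus the discounted dividends paid so far is a martingale. As $X$ is bounded above, the strategy has value $v$. The remaining assertions of (c) follow by conditioning on the first claim. For instance, at a barrier $b$ we get $\kappa v(b)=p(b)+\lambda(f*v)(b)$.
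\end{proof}

\begin{proof}[Proof of Lemma \ref{zero}]
If $b=\min\cB>0$, then $v(0)=1/W'(b)<1$, contrary to \eqref{bounds}. So $Y(0)=0$, that is, $v(0)=1$. Hence $Y=D+h*z$.

Suppose that an optimal finite band strategy waits on $]0,b[$ up to a barrier $b>0$. Then $z$ and $u$ solve the same Volterra equation on $[0,b]$, so $p(b)u(b)=Y(b)=0$. This is false. The strategy therefore pays lump sums on a right neighbourhood of $0$.
\end{proof}

For $b\ge0$ we separate the contribution to $Y$ of the levels above $b$. Put
\[
\mu_b(dy):=v(0)\delta_0(dy)+z(y)\mathbb I_{[0,b]}(y)\,dy,\qquad Y_b(x):=\int_0^xh+\int h(x-y)\,\mu_b(dy)-p(x).
\]
For $x\ge b$ we have
\begin{align}
Y(x)&=Y_b(x)+\int_b^xh(x-y)z(y)\,dy,\label{split}\\
Y_b'(x)&=K(x)+\int K'(x-y)\,\mu_b(dy)+\eps-p'(x)\quad\text{a.e.}\label{Yb}
\end{align}
Note that
\begin{equation}\label{notneg}
Y_b\text{ cannot be negative throughout an interval }]b,b'[ .
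\end{equation}
Otherwise $0\le Y(x)<(\kappa/c)\int_b^xY$ on that interval, which Gronwall's lemma excludes.

\subsection{Proof of Theorem \ref{concave}(a)}

Since $1<\Lambda\le k$, we have $k\ge2$. The Cauchy--Schwarz inequality in \eqref{rep} gives
\[
K_1^2\le\frac{k}{k-1}(K-\theta)K_2 .
\]
Also $K-\theta\le(1-1/\Lambda)K\le(1-1/k)K$. Hence $K$ is log-convex. For $y\ge0$, the function
\[
\frac{-K'(x-y)}{K(x)}=\frac{-K'(x-y)}{K(x-y)}\cdot\frac{K(x-y)}{K(x)}
\]
is therefore nonincreasing in $x>y$. The function $(\eps-p')/K$ is nondecreasing. By \eqref{Yb}, $Y_b'/K$ is nondecreasing on $]b,\infty[$.

Take $b=\min\cB$. Then $Y_b(b)=0$, so \eqref{notneg} forces $Y_b'\ge0$ and $Y_b\ge0$. By Lemma \ref{basic}(b), the value $m$ of the barrier at $b$ equals $v$ on $[0,b]$; for $b=0$ this is the equation $Y(0)=0$. Above $b$ we have $m'=1$ and $(\cA-q)m=-Y_b\le0$. So $m$ is a supersolution, and $m=v$. \qed

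\subsection{Auxiliary Results for Linear Premiums}

In this subsection and the next, the premium is linear, $k\ge2$ and $f$ is $k$-monotone. The first lemma replaces the unknown measure $\mu_b$ by one number and an averaging of $K$. It divides out a root of a characteristic equation, much as the Lundberg root is divided out in \cite{GS}.

\begin{lemma}\label{factor}
Fix $b\ge0$, and let $\beta>0$ be the unique solution of $\beta\int e^{\beta y}\mu_b(dy)=1$. There is a probability measure $\sigma$ on $[0,b]$, with $\sigma(\{0\})=\beta v(0)$, such that
\[
Y_b'=H+H'/\beta\ \text{ on }]b,\infty[,\qquad\text{where}\quad H(x):=\int K(x-s)\,\sigma(ds).
\]
On $[b,\infty[$ the function $H$ has the form \eqref{rep}, with $H(\infty)=\theta$ and $H\le\Lambda\theta$.
\end{lemma}

\begin{proof}
Put
\[
\sigma(ds):=\beta\mu_b(ds)+\beta^2\Big(\int_{[s,b]}e^{\beta(y-s)}\mu_b(dy)\Big)ds .
\]
Its mass is $\beta\int\big(1+(e^{\beta y}-1)\big)\mu_b(dy)=1$. Since
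\[
\int_0^ye^{\beta(y-s)}(\beta K+K')(x-s)\,ds=e^{\beta y}K(x)-K(x-y),
\]
we obtain
\[
(H+H'/\beta)(x)=\int\Big[(\beta K+K')(x-y)+\beta e^{\beta y}K(x)-\beta K(x-y)\Big]\mu_b(dy).
\]
This is \eqref{Yb}. The last assertion holds for each translate of $K$, and hence for their average.
\end{proof}

\begin{lemma}\label{double}
If $b\in\cB$ and $b>0$, then $Y(x)/(x-b)^2$ is bounded near $b$.
\end{lemma}

\begin{proof}
Almost everywhere,
\[
Y'=\kappa z+K-\lambda v(0)f-\lambda f*z .
\]
So $Y$ is Lipschitz near $b$, and Lemma \ref{basic}(a) gives $z(y)\le A|y-b|$ a.e.\ on $[0,b+1]$ for some $A$. Since $f$ is a nonincreasing density, for $|s|\le1$ we have
\[
|(f*z)(b+s)-(f*z)(b)|\le A\int_{\mathbb R}|f(y+s)-f(y)|\,|y|\,dy\le3A|s| .
\]
The functions $K$ and $f$ are Lipschitz near $b$, because they are convex. Thus $Y'(x)$ differs from a constant by at most a multiple of $|x-b|$. The constant is zero, since $Y$ has a minimum at $b$.
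\end{proof}

We write $[x_0,\dots,x_j]\varphi$ for the divided difference of $\varphi$. The Hermite--Genocchi formula \cite{dB} states that
\begin{equation}\label{HG}
j!\,[x_0,\dots,x_j]\varphi=\E\,\varphi^{(j)}\Big(\sum_{i=0}^jU_ix_i\Big),
\end{equation}
where $(U_0,\dots,U_j)$ is uniform on the standard simplex. It holds for $\varphi\in C^j$. By approximation it also holds if $\varphi^{(j-1)}$ is Lipschitz and the nodes are not all equal. Until the end of Section \ref{sec:upper}, the constants in $\lesssim$ and $O(\cdot)$ depend only on $k$.

\begin{lemma}\label{kernel}
Let $j\le k$. Let $y_0,\dots,y_j$ be nonzero reals, none occurring more than twice, with absolute values $\rho_0\le\dots\le\rho_j$. Then
\[
|[y_0,\dots,y_j]h|\lesssim\frac{\kappa}{\rho_1\cdots\rho_j}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. By \eqref{rep}, $|h^{(j)}(y)|\le k!\,\kappa|y|^{-j}$ for $y\ne0$.

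If the diameter of the nodes is at most $\rho_j/2$, then they have the same sign and $\rho_0\ge\rho_j/2$, so \eqref{HG} gives the bound. Otherwise, apply the recursion for divided differences to the two extreme nodes. Its denominator exceeds $\rho_j/2$, and by induction each term of its numerator is $\lesssim\kappa/(\rho_1\cdots\rho_{j-1})$.
\end{proof}

Finally, for $1\le n\le k/2$, let $\ell$ be the monic Laguerre polynomial of degree $n$ for the weight $t^{k-2n}e^{-t}$. Its zeros are positive and simple, and (see \cite[Ch.~V]{Sz})
\begin{equation}\label{norm}
\int_0^\infty\ell(t)^2t^{k-2n}e^{-t}\,dt=n!\,(k-n)! .
\end{equation}
Define $\Gamma$ and $\gamma_0,\dots,\gamma_{2n}$ by
\[
\Gamma(t):=\frac{t^{k-2n}\ell(t)^2}{k!}=\sum_{j=0}^{2n}\gamma_j\frac{t^{k-j}}{(k-j)!}.
\]
Then $\gamma_0=1$ and $\gamma_{2n}>0$, and \eqref{norm} gives $\sum_j\gamma_j=1/\binom kn$. For $H$ as in \eqref{rep},
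\begin{equation}\label{lag}
\sum_{j=0}^{2n}\gamma_jH_j(x)=H(\infty)+\int_{]x,\infty[}\Gamma(t-x)\,\nu(dt).
\end{equation}

\subsection{Proofs of the Upper Bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{spacing}(a)]
Put $\delta:=b_n-b_0$ and $\eta:=\kappa\delta/c$. Take $\beta$ and $H$ from Lemma \ref{factor} with $b=b_0$, and let $\nu$ represent $H$. A change of monetary unit multiplies $c$, the claims, $v$ and the $b_i$ by a common factor. It divides $\beta$ by that factor and preserves $\eta$. So we may assume $\beta=1$. Then $c/\kappa\le v(0)\le1$, whence $\delta\le\eta$.

We shall find $\eta_0\in\,]0,1]$, depending only on $k$, such that $\eta\le\eta_0$ implies
\begin{equation}\label{key}
\theta+\int_{]b_n,\infty[}\Gamma(t-b_n)\,\nu(dt)\le\big(1+O(\eta)\big)H(b_n)\Big/\binom kn .
\end{equation}
As $\Gamma\ge0$ and $H\le\Lambda\theta$, this gives $\eta\gtrsim\binom kn/\Lambda-1\ge1-\Lambda/\binom kn$. Choosing $\eta_k\le\eta_0$ covers the case $\eta>\eta_0$ as well.

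\emph{Step 1: the nodes.} Let
\[
(x_0,\dots,x_{2n}):=(b_n,b_n,b_{n-1},b_{n-1},\dots,b_1,b_1,b_0),\qquad\omega(x):=\prod_{i=1}^n(x-b_i)^2 .
\]
By Lemma \ref{double}, $[x_0,\dots,x_j]Y=0$ for $j\le2n$, and
\[
I:=\int_{b_0}^{b_n}\frac{z(y)}{\omega(y)}\,dy<\infty .
\]
Let $\xi_j$ be the random point in \eqref{HG} for the nodes $x_0,\dots,x_j$, and put $e_j:=\E H_j(\xi_j)$. In law, $\xi_j$ is a convex combination of $\xi_{j-1}$ and the smallest node $x_j$. So $\xi_j$ is stochastically smaller than $\xi_{j-1}$.

Since $Y_{b_0}'=H+H'$, formula \eqref{HG} gives
\begin{equation}\label{ddY}
(-1)^jj!\,[x_0,\dots,x_j]Y_{b_0}=e_j-\E H_{j-1}(\xi_j),\qquad1\le j\le2n .
\end{equation}
The derivatives of $H$ may be unbounded at $b_0$. For $j=2n$ we therefore apply \eqref{HG} to $H$ and to its primitive separately, and let the last node decrease to $b_0$. Monotone convergence and the continuity of $H$ give \eqref{ddY}, with both terms finite.

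\emph{Step 2: the effect of waiting between the nodes.} Let $\Phi:=Y-Y_{b_0}$. By \eqref{split},
\[
\Phi(x)=\int_{b_0}^{b_n}h(x-y)z(y)\,dy,\qquad b_0\le x\le b_n .
\]
For $i\ge1$, the bound $z\le Y/c$ tends to zero at $b_i$. So the jump of $h$ does not contribute to the derivative there, and $\Phi'(b_i)=\int_{b_0}^{b_i}h'(b_i-y)z(y)\,dy$. Our divided differences may therefore be taken under the integral. By Lemma \ref{kernel} and $\delta\le1$,
\begin{equation}\label{ddPhi}
|[x_0,\dots,x_j]\Phi|\lesssim\kappa\int_{b_0}^{b_n}\frac{z(y)\,dy}{\prod_{i<j}|x_i-y|}\le\kappa I,\qquad j\le2n .
\end{equation}
The same bound holds if $x_{2n}$ is replaced by any $x\in\,]b_0,b_n[$ that is not a node.

For such $x$ we have $Y(x)/\omega(x)=[x_0,\dots,x_{2n-1},x]Y$. Now $Y_{b_0}^{(2n)}=H_{2n}-H_{2n-1}\le H_{2n}$, the function $H_{2n}$ is nonincreasing, and $x>x_{2n}$. By \eqref{HG},
\[
\frac{Y(x)}{\omega(x)}\le e_{2n}+O(\kappa I).
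\]
Integrating and using $z\le Y/c$ gives $\kappa I\le\eta\big(e_{2n}+O(\kappa I)\big)$. For small $\eta_0$ it follows that
\begin{equation}\label{Ismall}
\kappa I\le2\eta e_{2n}.
\end{equation}

\emph{Step 3: the derivatives of $H$.} Since $[x_0,\dots,x_j]Y=0$, relations \eqref{ddY}--\eqref{Ismall} give
\[
|e_j-\E H_{j-1}(\xi_j)|\lesssim\eta e_{2n},\qquad1\le j\le2n .
\]
On $]b_0,b_n]$ we have $H_{j-1}(x)-H_{j-1}(b_n)=\int_x^{b_n}H_j\le\delta H_j(x)$. Together with the stochastic ordering, this yields
\begin{equation}\label{sandwich}
H_{j-1}(b_n)\le e_{j-1}\le\E H_{j-1}(\xi_j)\le H_{j-1}(b_n)+\eta e_j .
\end{equation}
Hence $|e_j-e_{j-1}|\lesssim\eta\max_ie_i$. For small $\eta_0$ we get $\max_ie_i\le2e_0$, and so $e_j=(1+O(\eta))e_0$ for all $j$. Here $e_0=H(b_n)$.

By \eqref{sandwich}, $H_j(b_n)=(1+O(\eta))H(b_n)$ for $j<2n$. For the last derivative we have only $H_{2n}(b_n)\le e_{2n}=(1+O(\eta))H(b_n)$, but this suffices because $\gamma_{2n}>0$. Substituting in \eqref{lag} at $x=b_n$ proves \eqref{key}.
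\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Since $\Lambda>1=M_1$, we have $k\ge2$. Put $n:=\lfloor k/2\rfloor$. If $\Lambda<M_k$, then Lemma \ref{basic} and Theorem \ref{spacing}(a) give
\[
N^*\le\#\cB\le n\Big(1+\frac{\Lambda-1}{\eta_k(1-\Lambda/M_k)}\Big)\le\frac{A_k}{M_k-\Lambda}.
\]

Let $\Lambda=M_k$, and suppose that $\cB$ is infinite. Then it has an accumulation point $x^*\in\cB$. Choose tuples $b_0<\dots<b_n$ in $\cB$ converging to $x^*$. By \eqref{key}, the corresponding values $H(b_n)$ tend to $\Lambda\theta=K(0)$. In the original monetary unit, Lemma \ref{factor} gives
\[
H(b_n)\le K(0)-\beta v(0)\big(K(0)-K(b_n)\big).
\]
The number $\beta$ is nonincreasing in $b_0$, so it stays away from zero. Thus $K(x^*)=K(0)$. Since $f$ is positive near zero, $x^*=0$.

We may now keep $b_0=0$ and let $b_1,\dots,b_n$ tend to $0$. Then $H=K$, and a single change of unit makes $\beta=1$. Fatou's lemma in \eqref{key} gives $\int\Gamma\,d\nu=0$, so $\nu$ is carried by the zeros of $\ell$. Hence $K$, and also $Y_0'=K+K'$, is a polynomial of degree exactly $k$ near $0$.

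It follows that $Y_0$ has a strict constant sign on some interval $]0,b'[$. By \eqref{notneg} the sign is positive. Then $Y\ge Y_0>0$ on $]0,b'[$, although $\cB$ accumulates at $0$. This contradiction shows that $\cB$ is finite.
\end{proof}

\subsection{The Extremal Claim Laws}

The examples come from the case in which the integral in \eqref{lag} vanishes. As usual in moment problems, this case is given by Gaussian quadrature. Gautschi and Milovanovi\'c \cite{GM} use a related construction to approximate functions on a half-line by splines.

\begin{lemma}\label{gauss}
For $1\le n\le k/2$ there are $0<t_1<\dots<t_n$ and $w_1,\dots,w_n>0$ such that
\[
S_n(x):=\binom kn^{-1}+\sum_{i=1}^nw_i\frac{(t_i-x)_+^k}{k!}
\]
has the following properties.
\begin{itemize}
\item[(i)] $S_n^{(j)}(0)=(-1)^j$ for $0\le j\le2n$, and $|S_n^{(2n+1)}(0)|<1$.
\item[(ii)] $\int_0^\infty(S_n-S_n(\infty))<1$.
\item[(iii)] $G:=S_n+S_n'$ has a zero of order exactly $2n$ at $0$ and is positive on $]0,\infty[$.
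\end{itemize}
\end{lemma}

\begin{proof}
Let $t_i$ be the zeros of $\ell$, and let $w_it_i^{k-2n}$ be the Gaussian weights for $t^{k-2n}e^{-t}$. The quadrature is exact in degrees below $2n$, so
\[
\sum_iw_it_i^j=j!\qquad\text{for }k-2n\le j<k .
\]
Applying it to $t^{2n}-\ell(t)^2$ and using \eqref{norm} gives $\sum_iw_it_i^k=k!-n!(k-n)!$.

By the remainder formula for Hermite interpolation, the quadrature strictly underestimates the integral of a function whose $2n$-th derivative is positive on $]0,\infty[$. Taking $t^{2n+1}$ gives $\sum_iw_it_i^{j}<j!$ for $j=k+1$. If $k>2n$, taking $1/t$ gives the same for $j=k-2n-1$. If $k=2n$, then $S_n^{(2n+1)}(0)=0$. This proves (i), (ii) and the first part of (iii), with $G>0$ just to the right of $0$.

Suppose that $G$ has a positive zero. It lies in $]0,t_n[$, so $G'$ changes sign in that interval. For $1\le j\le k-2$, the function $G^{(j)}$ is Lipschitz and vanishes at $t_n$. It also vanishes at $0$ if $j<2n$. Differentiating it therefore loses no sign change on $]0,t_n[$, and gains at least one if $j<2n$. Thus $G^{(k-1)}$ has at least $\min(k-1,2n)$ sign changes. On the other hand,
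\[
(-1)^{k-1}G^{(k-1)}(x)=\sum_{i:\,t_i>x}w_i(t_i-x-1)
\]
is strictly decreasing on each of the $n$ intervals between $0,t_1,\dots,t_n$. So it has at most $2n-1$ sign changes. If $k=2n$, it vanishes at $0$ and has at most $2n-2$. In both cases we have a contradiction.
\end{proof}

Call $S$ a \emph{profile} if it has the form \eqref{rep} and
\[
S(0)=1,\qquad S(\infty)>1/\Lambda,\qquad\int_0^\infty(S-S(\infty))<1 .
\]
For a profile put
\[
Q_S(x):=\frac{\theta}{S(\infty)}\int_0^x(S+S')(y)\,dy .
\]
If $\Lambda>\binom kn$, then $S_n$ is a profile. The strict inequality $S(\infty)>1/\Lambda$ leaves room for arbitrary small perturbations.

\begin{lemma}\label{perturb}
Let $S$ be a profile. Let $P\in C^\infty[0,\infty[$ vanish at $0$ and on $[1,\infty[$, with $\|P\|_{C^{k+1}}$ small enough. Then there is a $k$-monotone density with $\lambda\E C_1<\kappa$ and
\[
\int_0^x(K+K')(y)\,dy=Q_S(x)+P(x),\qquad x\ge0 .
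\]
If $S$ is smooth, so is the density.
\end{lemma}

\begin{proof}
Put $s:=\theta/S(\infty)<\Lambda\theta$, and define
\[
\Delta(x):=\int_0^xe^{y-x}P'(y)\,dy,\qquad g(x):=(\Lambda\theta-s)e^{-x}+\Delta(x),\qquad K:=sS+g .
\]
Since $\Delta+\Delta'=P'$, the required identity holds and $\int_0^\infty\Delta=0$.

On $[1,\infty[$ the function $\Delta$ is a multiple of $e^{-x}$. So $e^x|\Delta^{(k+1)}(x)|$ is bounded by a constant times $\|P\|_{C^{k+1}}$, and $(-1)^{k+1}g^{(k+1)}>0$ for small $P$. Integrating $k+1$ times from infinity shows that $g$ has the form \eqref{rep}.

We have $K(0)=\theta+\lambda$ and $K(\infty)=\theta$. Hence $\overline F:=(K-\theta)/\lambda$ is the tail of a $k$-monotone density. Finally, $\lambda\E C_1=\int_0^\infty(K-\theta)<\Lambda\theta\le\kappa$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

In this subsection $c=\kappa$. For a linear premium, Lemma \ref{perturb} and \eqref{D} give a model with $D=Q_S+P$.

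\begin{proof}[Proof of Theorem \ref{spacing}(b)]
By Lemma \ref{gauss}, $Q_{S_n}(x)=x^{2n+1}r(x)$, where $r$ is positive on $[0,\infty[$ and a polynomial on $[0,t_1]$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ near $0$ and supported in $[0,\min(1,t_1)[$. Put
\[
\widetilde D(x):=r(x)\Big(\chi(x)\,x\prod_{i=1}^n(x-i\delta)^2+(1-\chi(x))x^{2n+1}\Big).
\]
As $\delta\downarrow0$, the difference $\widetilde D-Q_{S_n}$ tends to zero in $C^{k+1}$. Fix $\delta<\eta/(n+1)$ so small that $\chi=1$ on $[0,(n+1)\delta]$ and this difference is less than half the size allowed in Lemma \ref{perturb}. Then $\widetilde D\ge0$, with zeros exactly at $0,\delta,\dots,n\delta$.

For $1\le i\le n$ let $J_i:=[(i-\frac14)\delta,(i+\frac14)\delta]$. Choose a smooth $\chi_i$ supported in $J_i$, with $0\le\chi_i\le1$ and $\chi_i(i\delta)=1$. For $d>0$ put
\[
d_i:=d\,(2\kappa/q)^i\quad(0\le i\le n),\qquad D:=\widetilde D-\sum_{i=1}^nd_i\chi_i .
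\]
For small $d$, Lemma \ref{perturb} provides a model with this $D$. We also take $d$ so small that
\begin{equation}\label{dsmall}
d_n<q\int_{(i+1/4)\delta}^{(i+1/2)\delta}\frac{\widetilde D}{p}\qquad\text{for }0\le i\le n .
\end{equation}
By (V1), (V2) with $x_1=\delta/2$, and \eqref{dsmall} with $i=0$, we have $u>0$ on $]0,\infty[$.

Put $Z(x):=\int_0^xz$. Lemma \ref{zero} gives $D+qZ\le Y\le D+\kappa Z$. The first inequality shows that $\cB\subset\{0\}\cup\bigcup_iJ_i\subset[0,\eta]$, and that
\[
Z(b)\le d_i/q\qquad\text{for }b\in\cB\cap J_i .
\]
The second inequality and $Y\ge0$ show that $Z(i\delta)\ge d_i/\kappa=2d_{i-1}/q$.

Consider any optimal finite band strategy. By Lemma \ref{zero} it has a barrier at $0$. Suppose that it has none in $J_i$, and let $b$ be its last barrier below $i\delta$. Then $Z(b)\le d_{i-1}/q<Z(i\delta)$, so a waiting interval begins in $[b,i\delta[$. This interval ends at a barrier $b'\in J_j$ with $j>i$. It therefore contains $[(i+\frac14)\delta,(i+\frac12)\delta]$, where $z=Y/p\ge\widetilde D/p$. By \eqref{dsmall}, $Z(b')>d_n/q$, a contradiction.

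So the strategy has a barrier in every $J_i$, and $N^*\ge n+1$.
\end{proof}

To force infinitely many barriers we use the functions
\[
\varphi(x):=e^{-1/x}\big(\sin^2(1/x)+x^3\big),\qquad\psi(x):=2\kappa\varphi(x)-q\int_0^x\varphi .
\]
Both are smooth on $[0,\infty[$, with all derivatives zero at $0$. At $x=1/(\pi j)$ we have $\varphi(x)=x^3e^{-1/x}$, while
\[
\int_0^x\varphi\ge\int_{\pi j}^{\pi j+\pi}e^{-s}s^{-2}\sin^2s\,ds
\]
is at least a constant times $x^2e^{-1/x}$. At $x=1/(\pi j+\pi/2)$ we have $\varphi(x)\ge e^{-1/x}$ and $\int_0^x\varphi\le2xe^{-1/x}$. So $\psi$ takes both signs arbitrarily close to $0$.

\begin{lemma}\label{infinite}
Let $d>0$ and $0<x_1\le1$. Suppose that $D=d\psi$ near $0$, that $D\ge d\psi$ on $[0,x_1]$, and that $D\ge0$ on $[x_1,\infty[$. Then $N^*=\infty$.
\end{lemma}

\begin{proof}
On $[0,x_1]$ we have $p\le2\kappa$ and $h\ge q$, so $p\,d\varphi\le D+h*(d\varphi)$. By (V1), $u\ge d\varphi>0$ on $]0,x_1]$. By (V2), $u>0$ on $]0,\infty[$. If $N^*<\infty$, then Lemma \ref{zero} gives $Y=D=d\psi$ near $0$. This contradicts $Y\ge0$.
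\end{proof}

In the last two proofs, $\chi$ is a smooth function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty[$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $n:=\lfloor k/2\rfloor$, and let $S_0\equiv1$ on $[0,\infty[$ if $k=1$. Extend $S_n$ by $e^{-x}$ for $x<0$. Since $2n\ge k-1$, Lemma \ref{gauss}(i) shows that the extension is $C^{k-1}$ and that $(-1)^kS_n^{(k)}$ is nonincreasing on $\mathbb R$. For $k=1$ this is immediate.

Choose $\delta\in\,]0,\frac14[$ with $e^{2\delta}M_k<\Lambda$. For each $y\in[\delta,2\delta]$, the function $x\mapsto e^{-y}S_n(x-y)$ is a profile. Indeed, it has the form \eqref{rep}, its value at $0$ is $1$, and its limit is $e^{-y}/M_k>1/\Lambda$. By Lemma \ref{gauss}(ii), the integral in the definition of a profile is less than $(1-e^{-y})+e^{-y}=1$.

Average these profiles against a smooth probability density in $y$ supported in $[\delta,2\delta]$. The result is a smooth profile $S$. By Lemma \ref{gauss}(iii), or directly if $k=1$, the function $Q_S$ is nondecreasing, zero on $[0,\delta]$ and positive on $[\frac12,\infty[$.

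Apply Lemma \ref{perturb} with $P=d\chi\psi$. For small $d>0$, the function $D=Q_S+P$ satisfies the hypotheses of Lemma \ref{infinite} with $x_1=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{concave}(b)]
The case $k=1$ is contained in Theorem \ref{main}(b). Let $k\ge2$. As $\Lambda>k$, the function $S_1$ is a profile. The function $Q:=Q_{S_1}$ is nondecreasing, and near $0$ it is a polynomial divisible by $x^3$.

Take $P(x):=-dx^2\chi(x)$, with $d>0$ so small that Lemma \ref{perturb} applies and $|P'|\le\eps$. Use the resulting density, and put
\[
p(x):=\kappa+\eps x+Q(x)+P(x)-\psi(x)\ \text{ for }x\le x_1,\qquad p(x):=p(x_1)\ \text{ for }x>x_1 .
\]
We have $p(0)=\kappa$, $p'(0)=\eps>0$ and $p''(0)=-2d<0$. So $p$ is nondecreasing and concave on $[0,\infty[$ for all small $x_1$. Choose such an $x_1$ with $\psi(x_1)>0$.

By \eqref{D}, $D=\psi$ on $[0,x_1]$, and $D'=Q'+P'+\eps\ge0$ beyond $x_1$. Lemma \ref{infinite} gives $N^*=\infty$.
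\end{proof}

\section{Conclusions}\label{sec:concl}

No finite order of monotonicity of the claim density ensures, by itself, that finitely many bands are optimal. For linear premiums of slope $\eps\in[0,q[$ and no penalty, order $k$ guarantees one barrier exactly for $\Lambda\le k$. It guarantees finitely many exactly on the exponentially larger range $\Lambda\le\binom{k}{\lfloor k/2\rfloor}$.

We have not determined the largest value of $N^*$ between these thresholds. Theorem \ref{spacing} suggests that $N^*\le n$ whenever $\Lambda\le\binom kn$ and $n\le k/2$. This is proved here for $n=1$, and Theorem \ref{spacing}(b) shows that no larger threshold is possible for any $n$. For $n\ge2$ and $\Lambda<\binom kn$, our argument excludes $n+1$ barriers only when they lie close together. The corresponding thresholds with a penalty at ruin, or with decreasing premiums, are also left open.

\end{document}
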